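# Bounded sequences of an inertial proximal minimization algorithm converge without the Kurdyka–Łojasiewicz property outside a codimension-one set of linear perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the inertial proximal minimization algorithm of Xue and Ma for minimizing $F(Ax)+G(y)+H(x,y)$ over $(x,y)\in\mathbb R^n$. The functions $F$ and $H$ have Lipschitz gradients, and $G$ is proper, lower semicontinuous and bounded from below. Convergence of the algorithm is known under the Kurdyka–Łojasiewicz (KŁ) property. Under less restrictive conditions on the parameters, we replace this property by a strictly weaker condition on the covering numbers of near-critical values. We prove that every proper lower semicontinuous function satisfies the new condition after a linear perturbation chosen outside a set of Hausdorff dimension at most $n-1$. For such perturbations, every bounded sequence of the algorithm has finite length and converges to a critical point. For $0<\kappa<2$ and perturbations outside an $\mathcal H^{n-\kappa}$-null set, a bounded sequence has only $O(\varepsilon^{-\kappa})$ terms with residual larger than $\varepsilon$. Examples show that the dimension $n-1$ is optimal, that $n-\kappa$ is optimal when $\kappa<1$, and that the KŁ property can fail for every linear perturbation.

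**Mathematics Subject Classification:** 90C26; 49J52; 28A78

**Keywords:** Inertial proximal minimization algorithm; Nonconvex-nonsmooth optimization; Kurdyka–Łojasiewicz property; Near-critical values; Hausdorff dimension

## 1 Introduction

This paper concerns the problem

$$\min_{(x,y)\in\mathbb R^m\times\mathbb R^q}\ \Psi(x,y):=F(Ax)+G(y)+H(x,y). \tag{1.1}$$

Here $A:\mathbb R^m\to\mathbb R^p$ is linear, $F$ and $H$ have Lipschitz gradients, and $G:\mathbb R^q\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and bounded from below. We write $w=(x,y)$ and $n=m+q\ge2$.

When $A$ is the identity, (1.1) can be solved by the proximal alternating linearized minimization method of Bolte, Sabach and Teboulle [4], or by its inertial version due to Pock and Sabach [14]. Boţ, Csetnek and Nguyen [5] introduced the constraint $Ax=z$ and built a full splitting method on the augmented Lagrangian

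$$L_\beta(x,y,z,u)=F(z)+G(y)+H(x,y)+\langle u,Ax-z\rangle+\frac\beta2\|Ax-z\|^2 .$$

Xue and Ma [18] added inertial terms to this method. Their main result [18, Theorem 3.4] states that a bounded sequence has finite length and converges to a critical point, provided that a regularization of $L_\beta$ is a KŁ function.

These convergence proofs follow the KŁ scheme of Attouch, Bolte and Svaiter [2], which is still being extended. Tao [16] and Xu, Li and Pong [17] adapt it to variable smoothing. Lin, Yang, Chen and Ma [9] treat ADMM with nonsmooth blocks and need a KŁ exponent only for the original objective at one cluster point. The hypothesis cannot simply be deleted, since gradient trajectories of a $C^\infty$ function may fail to converge [1].

It is therefore natural to ask how exceptional such failures are within the family

$$\Psi_v(w):=\Psi(w)-\langle v,w\rangle,\qquad v\in\mathbb R^n. \tag{1.2}$$

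We call $v$ a *tilt*. The study of generic tilts goes back to Spingarn and Rockafellar [15]. Drusvyatskiy and Lewis [7] proved nondegeneracy for almost all tilts of convex and lower-$C^2$ functions, and Drusvyatskiy, Ioffe and Lewis [6] treated semialgebraic functions. If $\Psi$ is of class $C^{k+1}$ with $k\ge1$, Federer's form of Sard's theorem [8, 3.4.3] shows that $\Psi_v$ is a Morse function outside a set of tilts of dimension at most $n-1+1/k$. None of these results covers (1.1) in general. Moreover, the KŁ property is not generic in this class: it can fail for every tilt, and even for $G=0$ it can fail on a set of tilts of dimension $n$ (Example 4.1).

Our contributions are the following. The statements about the algorithm concern bounded sequences and parameters that satisfy Assumption A below.

- Compared with [18], we obtain finite length and convergence for the same algorithm in a larger parameter region. We need only a covering condition (E) on the objective at one cluster point (Theorem 3.2). This condition is strictly weaker than the KŁ property.

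- Compared with [6, 7] and with Sard's theorem, we need no definability, convexity or second derivatives. Every proper lower semicontinuous function satisfies (E) for all tilts outside a set of dimension at most $n-1$ (Theorem 3.3). For these tilts the conclusion of [18] holds without any KŁ assumption. For $0<\kappa<2$, the general bound $O(\varepsilon^{-2})$ on the number of iterates with residual above $\varepsilon$ improves to $O(\varepsilon^{-\kappa})$ outside an $\mathcal H^{n-\kappa}$-null set of tilts (Theorem 3.4).

- The dimension $n-1$ is optimal, and so is $n-\kappa$ for $0<\kappa<1$ (Examples 4.2 and 4.3).

For a prescribed tilt, such as $v=0$, condition (E) remains a hypothesis. Unlike [5, 9, 16], we do not allow $F$ to be nonsmooth.

Several ingredients are borrowed. Covering numbers of near-critical values were introduced by Yomdin [19]. Condition (E) is a discrete relative of the integrability of the inverse slope, which Bolte, Daniilidis, Ley and Mazet [3] used to characterize KŁ inequalities. We also use Minty's parametrization [12] of a subdifferential graph. To our knowledge, the convergence theorem under (E) and the dimension bounds for general lower semicontinuous data are new.

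Section 2 contains the definitions and auxiliary results. Section 3 states the algorithm and proves its convergence. Section 4 gives the examples and an application, and Section 5 concludes.

## 2 Notation and preliminaries

We write $\mathbb B(v,r)$ for a closed ball, $\mathcal H^s$ for Hausdorff measure, and $\dim$ for Hausdorff dimension. We use the standard identity $\dim(S\times\mathbb R^d)=\dim S+d$ for nonempty $S$. For $V\subset\mathbb R$, let $N(V,\ell)$ be the least number of closed intervals of length $\ell$ that cover $V$.

Throughout this section, $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous, and $\partial f$ is its limiting subdifferential. We set $\operatorname{dist}(0,\emptyset)=+\infty$.

**Definition 2.1** For $\rho>0$ and $w\in\operatorname{dom}f$, let $\partial_\rho f(w)$ be the set of all $\xi$ such that

$$f(w')\ge f(w)+\langle\xi,w'-w\rangle-\frac\rho2\|w'-w\|^2\qquad\forall w'\in\mathbb R^n. \tag{2.1}$$

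This set is closed, increases with $\rho$, and is contained in $\partial f(w)$. It is empty by convention when $w\notin\operatorname{dom}f$.

**Definition 2.2** [4] (KŁ property) The function $f$ has the KŁ property at $\bar w\in\operatorname{dom}\partial f$ if there are $\delta,\eta>0$ and a continuous concave $\varphi:[0,\eta)\to[0,\infty)$ with the following properties: $\varphi(0)=0$, $\varphi$ is $C^1$ with $\varphi'>0$ on $(0,\eta)$, and

$$\varphi'(f(w)-f(\bar w))\operatorname{dist}(0,\partial f(w))\ge1$$

whenever $\|w-\bar w\|<\delta$ and $f(\bar w)<f(w)<f(\bar w)+\eta$.

**Definition 2.3** (Condition (E)) The function $f$ satisfies (E) at $\bar w\in\operatorname{dom}f$ if for every $\rho>0$ there are $\delta,\eta>0$ such that the sets

$$V_j=\{f(w):\ \|w-\bar w\|<\delta,\ \ f(\bar w)<f(w)<f(\bar w)+\eta,\ \ \operatorname{dist}(0,\partial_\rho f(w))\le2^{-j}\}$$

satisfy

$$\sum_{j\ge0}2^{-j}N(V_j,4^{-j})<\infty. \tag{2.2}$$

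The KŁ property forces the near-critical values to lie close to $f(\bar w)$. Condition (E) limits only how many of them there are. In particular, it allows critical values to accumulate at $f(\bar w)$ from above.

**Lemma 2.1** *The KŁ property at $\bar w$ implies* (E) *at $\bar w$.*

*Proof* Decrease $\eta$ so that $\varphi$ is bounded. Since $\varphi'$ is nonincreasing, $\{t\in(0,\eta):\varphi'(t)\ge2^j\}$ is an interval, possibly empty. Let $t_j$ be its length. This interval contains $V_j-f(\bar w)$, so $N(V_j,4^{-j})\le1+4^jt_j$. Finally,

$$\sum_{j\ge0}2^jt_j=\int_0^\eta\sum_{j\ge0:\,2^j\le\varphi'(t)}2^j\,dt\le2\int_0^\eta\varphi'(t)\,dt<\infty .\qquad\square$$

**Lemma 2.2** (Minty parametrization) *For each $\rho>0$ there is a $2\rho$-Lipschitz map $T_\rho:\mathbb R^n\to\mathbb R^n$ such that*

$$T_\rho\Big(w+\frac{\xi}{2\rho}\Big)=\xi\qquad\text{whenever }\xi\in\partial_\rho f(w).$$

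*Moreover, if $\zeta=w+\xi/(2\rho)$ and $\zeta'=w'+\xi'/(2\rho)$ come from two such pairs, then $\|w-w'\|\le2\|\zeta-\zeta'\|$.*

*Proof* Adding (2.1) for the two pairs gives $\langle\xi-\xi',w-w'\rangle\ge-\rho\|w-w'\|^2$. Hence

$$\|\zeta-\zeta'\|^2\ge\frac{\|\xi-\xi'\|^2}{4\rho^2},\qquad\langle\zeta-\zeta',w-w'\rangle\ge\frac12\|w-w'\|^2 .$$

The second inequality gives the last claim. By the first, the map $\zeta\mapsto\xi$ is well defined and $2\rho$-Lipschitz. Kirszbraun's theorem [8, 2.10.43] extends it to $\mathbb R^n$ with the same constant. $\square$

The next two facts are classical.

**Lemma 2.3** (See [11, Theorem 6.9]) *Let $\sigma$ be a finite Borel measure on $\mathbb R^n$, let $s>0$, and put*

$$\Theta(v)=\limsup_{r\downarrow0}r^{-s}\sigma(\mathbb B(v,r)).$$

*Then $\mathcal H^s(\{\Theta>t\})\le C_s\,\sigma(\mathbb R^n)/t$ for all $t>0$. In particular, $\{\Theta=\infty\}$ is $\mathcal H^s$-null, and $\{\Theta>0\}$ has $\sigma$-finite $\mathcal H^s$-measure.*

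**Lemma 2.4** *Let $T:\mathbb R^n\to\mathbb R^n$ be Lipschitz. For almost every $v$, the map $T$ is differentiable with invertible derivative at every point of $T^{-1}(v)$.*

*Proof* The points of nondifferentiability form a null set by Rademacher's theorem, and $T$ maps null sets to null sets. The image of $\{\det DT=0\}$ is null by the area formula [8, 3.2.3]. $\square$

## 3 Algorithm and its convergence

Put $H_v(w)=H(w)-\langle v,w\rangle$. The following scheme is the method of [18] applied to $\Psi_v$. The choice $v=0$ gives problem (1.1).

**Algorithm 3.1** Choose $\mu,\beta,\tau>0$, $\theta\in\mathbb R$, and starting points $x^{-1},x^0,y^{-1},y^0,z^0,u^0$. For $k\ge0$, compute

$$y^{k+1}\in\arg\min_y\Big\{G(y)+\langle\nabla_yH_v(x^k,y^k)+\theta(y^k-y^{k-1}),y\rangle+\frac\mu2\|y-y^k\|^2\Big\}, \tag{3.1a}$$

$$z^{k+1}\in\arg\min_z\Big\{F(z)+\langle u^k,Ax^k-z\rangle+\frac\beta2\|Ax^k-z\|^2+\frac\mu2\|z-z^k\|^2\Big\}, \tag{3.1b}$$

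$$x^{k+1}=x^k-\tau^{-1}\big(\nabla_xH_v(x^k,y^{k+1})+A^Tu^k+\beta A^T(Ax^k-z^{k+1})+\theta(x^k-x^{k-1})\big), \tag{3.1c}$$

$$u^{k+1}=u^k+\beta(Ax^{k+1}-z^{k+1}). \tag{3.1d}$$

We write $w^k=(x^k,y^k)$, $\omega^k=(x^k,y^k,z^k,u^k)$ and $\Delta x_k=x^k-x^{k-1}$, and similarly for the other variables.

**Assumption A**

(i) $G$ is proper, lower semicontinuous and bounded from below.

(ii) $\nabla F$ is $l_F$-Lipschitz and $\nabla H$ is $\ell_h$-Lipschitz. The maps $\nabla_xH(\cdot,y)$ and $\nabla_yH(x,\cdot)$ are $\ell_1$- and $\ell_2$-Lipschitz, uniformly in $y$ and $x$, respectively.

(iii) With $\Lambda=l_F+2\mu$,

$$\mu>\ell_2+2|\theta|,\qquad\beta>2\Lambda,\qquad\tau>|\theta|+\frac{\ell_1}2+\Big(\frac{l_F}2+g\Big)\|A\|^2,$$

where

$$g:=\frac{\Lambda(\beta+l_F)+\mu\beta}{\beta-2\Lambda}.$$

**Remark 3.1** Under Assumption A both subproblems have solutions, and the conditions do not involve $v$. In [18] it is assumed that $\theta>0$ and

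$$\mu>\ell_2+2\theta,\qquad\beta>\frac{10l_F^2+20\mu^2}{\mu},\qquad\tau>\theta+\frac{\ell_1}2+\frac{21}2\beta\|A\|^2 .$$

The second inequality gives $\beta>4\Lambda$. Then $g\le\frac72\Lambda$, so $l_F/2+g\le4\Lambda<\beta$. Thus the conditions of [18] imply (iii).

We first show that (3.1c) is an inertial gradient step on $\Psi_v$ with a controlled error. Define

$$\lambda^{k+1}=u^k+\beta(Ax^k-z^{k+1}),\qquad e^{k+1}=\lambda^{k+1}-\nabla F(Ax^k),\qquad s^{k+1}=z^{k+1}-Ax^k,$$

and put $\alpha_k=\|A\Delta x_k\|$ and $\nu_k=\|e^k\|/g$. The optimality condition of (3.1b) and the update (3.1d) read

$$\lambda^{k+1}=\nabla F(z^{k+1})+\mu\Delta z_{k+1},\qquad u^{k+1}=\lambda^{k+1}+\beta A\Delta x_{k+1}. \tag{3.2}$$

**Lemma 3.1** *Under Assumption A, there is a linear combination $J_k$ of $\nu_k^2,\nu_{k-1}^2,\alpha_k^2,\alpha_{k-1}^2$, with fixed nonnegative coefficients, such that*

$$J_{k+1}-J_k\le\alpha_{k+1}^2-\nu_{k+1}^2\qquad(k\ge2).$$

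*Proof* Let $k\ge1$. The definitions and (3.2) give

$$s^{k+1}=A\Delta x_k-\frac{\lambda^{k+1}-\lambda^k}\beta,\qquad\Delta z_{k+1}=s^{k+1}-s^k+A\Delta x_k. \tag{3.3}$$

We also have

$$\lambda^{k+1}-\lambda^k=e^{k+1}-e^k+\nabla F(Ax^k)-\nabla F(Ax^{k-1}),$$

$$e^{k+1}=\nabla F(z^{k+1})-\nabla F(Ax^k)+\mu\Delta z_{k+1}.$$

Consequently,

$$\|s^{k+1}\|\le\Big(1+\frac{l_F}\beta\Big)\alpha_k+\frac{\|e^{k+1}\|+\|e^k\|}\beta, \tag{3.4}$$

$$\|e^{k+1}\|\le(l_F+\mu)\|s^{k+1}\|+\mu\|s^k\|+\mu\alpha_k .$$

For $k\ge2$, insert (3.4) twice into the last inequality and divide by $g$. This yields

$$\nu_{k+1}\le a_0\nu_{k+1}+a_1\nu_k+a_2\nu_{k-1}+b_1\alpha_k+b_2\alpha_{k-1}, \tag{3.5}$$

where

$$a_0=\frac{l_F+\mu}\beta,\quad a_1=\frac\Lambda\beta,\quad a_2=\frac\mu\beta,\quad b_1=\frac{(l_F+\mu)(1+l_F/\beta)+\mu}g,\quad b_2=\frac{\mu(1+l_F/\beta)}g .$$

Here $a_0+a_1+a_2=2\Lambda/\beta$, and the definition of $g$ gives $b_1+b_2=1-2\Lambda/\beta>0$. So the right side of (3.5) is a convex combination. By Jensen's inequality, (3.5) remains true when every $\nu_i$ and $\alpha_i$ is squared. Define

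$$J_k=\frac{(a_1+a_2)\nu_k^2+a_2\nu_{k-1}^2+(b_1+b_2)\alpha_k^2+b_2\alpha_{k-1}^2}{b_1+b_2}.$$

The squared form of (3.5) gives

$$(b_1+b_2)(J_{k+1}-J_k)\le(a_0+a_1+a_2-1)\nu_{k+1}^2+(b_1+b_2)\alpha_{k+1}^2,$$

which is the assertion. $\square$

**Lemma 3.2** (Descent property) *Under Assumption A, there are $c>0$, an integer $\rho\ge1$, real numbers $E_k$, numbers $d_k\ge0$ and vectors $\xi^k$ such that, for all $k\ge3$:*

(a) $E_k+c\,d_k^2\le E_{k-1}$;

(b) $0\le E_k-\Psi_v(w^k)\le d_k^2$;

(c) $\xi^k\in\partial_\rho\Psi_v(w^k)$ *and* $\|\xi^k\|\le d_k$;

(d) $\|\omega^k-\omega^{k-1}\|+\|z^k-Ax^k\|+\|u^k-\nabla F(Ax^k)\|\le d_k$.

*Proof* Let $k\ge2$ and $S(w)=F(Ax)+H_v(w)$. Compare $y^{k+1}$ with $y^k$ in (3.1a) and apply the descent lemma to $H_v(x^k,\cdot)$. This gives

$$\Psi_v(x^k,y^{k+1})\le\Psi_v(w^k)-\frac{\mu-\ell_2-|\theta|}2\|\Delta y_{k+1}\|^2+\frac{|\theta|}2\|\Delta y_k\|^2. \tag{3.6}$$

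The update (3.1c) can be written as

$$\nabla_xS(x^k,y^{k+1})+A^Te^{k+1}+\tau\Delta x_{k+1}+\theta\Delta x_k=0. \tag{3.7}$$

The descent lemma for $S(\cdot,y^{k+1})$ therefore gives

$$\begin{aligned}\Psi_v(w^{k+1})\le{}&\Psi_v(x^k,y^{k+1})-\Big(\tau-\frac{\ell_1+l_F\|A\|^2+|\theta|}2\Big)\|\Delta x_{k+1}\|^2\\&+\frac{|\theta|}2\|\Delta x_k\|^2+\frac g2(\nu_{k+1}^2+\alpha_{k+1}^2).\end{aligned} \tag{3.8}$$

For $\delta>0$, set

$$Q_k=\Psi_v(w^k)+\frac{|\theta|}2\|\Delta w_k\|^2+\Big(\frac g2+\delta\Big)J_k,\qquad t_k^2=\|\Delta w_k\|^2+\nu_k^2 .$$

By (3.6), (3.8) and Lemma 3.1,

$$\begin{aligned}Q_k-Q_{k+1}\ge{}&\Big(\tau-|\theta|-\frac{\ell_1}2-\Big(\frac{l_F}2+g+\delta\Big)\|A\|^2\Big)\|\Delta x_{k+1}\|^2\\&+\Big(\frac{\mu-\ell_2}2-|\theta|\Big)\|\Delta y_{k+1}\|^2+\delta\nu_{k+1}^2 .\end{aligned}$$

By Assumption A(iii), we can fix $\delta$ so small that the right side is at least $\delta t_{k+1}^2$. Define

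$$E_k=Q_k+\frac\delta3(2t_k^2+t_{k-1}^2),\qquad d_k=C(t_k^2+t_{k-1}^2+t_{k-2}^2)^{1/2},$$

where $C$ is a large constant. Then (a) holds with $c=\delta/(3C^2)$, and (b) holds for large $C$.

Now let $k\ge3$ and $\gamma^k=-\nabla_yH_v(w^{k-1})-\mu\Delta y_k-\theta\Delta y_{k-1}$. Since $y^k$ is a global minimizer in (3.1a), we have $\gamma^k\in\partial_\mu G(y^k)$. Hence

$$\xi^k:=\nabla S(w^k)+(0,\gamma^k)\in\partial_\rho\Psi_v(w^k)$$

for any integer $\rho\ge\mu+\ell_h+l_F\|A\|^2$. By (3.7), the two components of $\xi^k$ are

$$\nabla_xS(x^k,y^k)-\nabla_xS(x^{k-1},y^k)-A^Te^k-\tau\Delta x_k-\theta\Delta x_{k-1},$$

$$\nabla_yH(w^k)-\nabla_yH(w^{k-1})-\mu\Delta y_k-\theta\Delta y_{k-1}.$$

Both are bounded by a constant times $(t_k^2+t_{k-1}^2)^{1/2}$, which proves (c) for large $C$.

Finally,

$$z^k-Ax^k=s^k-A\Delta x_k,\qquad u^k=\nabla F(Ax^{k-1})+e^k+\beta A\Delta x_k .$$

Together with (3.3) and (3.4), these identities give (d) for large $C$. $\square$

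From now on, $c$, $\rho$, $E_k$, $d_k$ and $\xi^k$ are those of Lemma 3.2.

**Theorem 3.1** (Boundedness and cluster points) *Let Assumption A hold.*

(i) *If $\Psi_v$ is coercive, then $\{w^k\}$ is bounded.*

(ii) *If $\bar w=(\bar x,\bar y)$ is a cluster point of $\{w^k\}$, then $d_k\to0$, $E_k\downarrow\Psi_v(\bar w)$ and $0\in\partial_\rho\Psi_v(\bar w)$.*

(iii) *If $w^k\to\bar w$, then $\omega^k$ converges to $(\bar x,\bar y,A\bar x,\nabla F(A\bar x))$. This is a critical point of the augmented Lagrangian of $\Psi_v$.*

*Proof* Statement (i) follows from $\Psi_v(w^k)\le E_k\le E_3$ for $k\ge3$.

For (ii), take a subsequence converging to $\bar w$. Along it, $\Psi_v(w^k)$ is bounded from below by lower semicontinuity. By (a) and (b), $E_k$ decreases to a finite limit $E^*$, $d_k\to0$, and $\Psi_v(w^k)\to E^*$. Lower semicontinuity gives $\Psi_v(\bar w)\le E^*$. Passing to the limit along the subsequence in (2.1) for the pair $(w^k,\xi^k)$ gives

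$$\Psi_v(w')\ge E^*-\frac\rho2\|w'-\bar w\|^2\qquad\forall w' .$$

The choice $w'=\bar w$ shows that $\Psi_v(\bar w)=E^*$, and (ii) follows.

For (iii), the limit is identified by (d). At this limit, the $z$- and $u$-derivatives of the augmented Lagrangian vanish, and its $(x,y)$-subdifferential is $\partial\Psi_v(\bar w)\ni0$. $\square$

The next lemma replaces the usual argument with a concave desingularizing function. It groups the iterations by the size of $d_k$ rather than by their order.

**Lemma 3.3** (Counting lemma) *Let Assumption A hold and let $j\ge0$. Let $I$ be a set of indices $k\ge3$ with $2^{-j-1}<d_k\le2^{-j}$. Then*

$$\#I\le M\cdot N\big(\{\Psi_v(w^k):k\in I\},4^{-j}\big),\qquad M:=1+8/c .$$

*Proof* Suppose that $N$ intervals of length $4^{-j}$ cover the values $\Psi_v(w^k)$, $k\in I$. By (b), $N$ intervals of length $2\cdot4^{-j}$ cover the numbers $E_k$, $k\in I$. If $k'<k$ both belong to $I$, then (a) gives

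$$E_{k'}-E_k\ge E_{k-1}-E_k>\frac c4\,4^{-j}.$$

Each of the longer intervals therefore contains $E_k$ for at most $1+8/c$ indices $k\in I$. $\square$

**Theorem 3.2** (Strong convergence) *Let Assumption A hold. Suppose that $\{w^k\}$ has a cluster point $\bar w$ at which $\Psi_v$ satisfies* (E). *Then*

$$\sum_{k\ge1}\|\omega^k-\omega^{k-1}\|<\infty,$$

*and $\omega^k$ converges to a critical point of the augmented Lagrangian of $\Psi_v$.*

*Proof* Put $E^*=\Psi_v(\bar w)$, and take $\delta$, $\eta$ and $V_j$ from Definition 2.3 for the number $\rho$. By Theorem 3.1(ii), there is $k_0\ge3$ such that $d_k\le1$ and $E^*\le E_k<E^*+\eta$ for $k\ge k_0$. Let

$$\mathcal K=\{k\ge k_0:\|w^k-\bar w\|<\delta\}.$$

Let $k\in\mathcal K$ with $2^{-j-1}<d_k\le2^{-j}$. If $\Psi_v(w^k)>E^*$, then $\Psi_v(w^k)\in V_j$ by (b) and (c). Otherwise $\Psi_v(w^k)\in[E^*-4^{-j},E^*]$ by (b). By Lemma 3.3, there are at most $M(N(V_j,4^{-j})+1)$ such indices. Hence

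$$\sum_{k\in\mathcal K}d_k\le M\sum_{j\ge0}2^{-j}\big(N(V_j,4^{-j})+1\big)<\infty. \tag{3.9}$$

Choose $k_1\ge k_0$ such that $\sum_{k\in\mathcal K,\,k>k_1}d_k<\delta/2$. Suppose that some $i\ge k_1$ is not in $\mathcal K$. Since $\bar w$ is a cluster point, there is $i'>i$ with $\|w^{i'}-\bar w\|<\delta/2$. Replace $i$ by the last index before $i'$ that is not in $\mathcal K$. Then $i+1,\dots,i'\in\mathcal K$, and (d) gives

$$\frac\delta2<\|w^{i'}-w^i\|\le\sum_{k=i+1}^{i'}d_k<\frac\delta2,$$

a contradiction. Thus $\mathcal K$ contains every $k\ge k_1$. The conclusion follows from (3.9), (d) and Theorem 3.1(iii). $\square$

**Remark 3.2** Theorem 3.2 contains [18, Theorem 3.4]. The function assumed there to be KŁ is $\hat L_\beta(x,y,z,u,x',y',z')$. It is $L_\beta$ plus positive multiples of $\|x-x'\|^2$, $\|y-y'\|^2$ and $\|z-z'\|^2$. The continuous map

$$\iota(w)=(x,y,Ax,\nabla F(Ax),x,y,Ax)$$

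satisfies $\hat L_\beta(\iota(w))=\Psi(w)$ and $\partial\hat L_\beta(\iota(w))=\partial\Psi(w)\times\{0\}$. So $\Psi$ is a KŁ function whenever $\hat L_\beta$ is. It remains to apply Lemma 2.1 and Remark 3.1.

We now show that (E) can fail only for a small set of tilts. Let $f$ be any proper lower semicontinuous function on $\mathbb R^n$, and put $f_v=f-\langle v,\cdot\rangle$. Then $\partial_\rho f_v=\partial_\rho f-v$. For integers $\rho,R\ge1$, take $T_\rho$ from Lemma 2.2 and define the finite Borel measure

$$\sigma_{\rho,R}(X)=\operatorname{vol}\{\zeta\in\mathbb B(0,3R):T_\rho(\zeta)\in X\}.$$

Define also the set of near-critical values

$$W_{\rho,R}(v,r)=\{f_v(w):\|w\|\le R,\ \operatorname{dist}(0,\partial_\rho f_v(w))\le r\}.$$

The measure $\sigma_{\rho,R}$ does not depend on $v$, yet it controls these sets for all tilts at once.

**Lemma 3.4** *There is a constant $C=C(n,\rho)$ such that, for $\|v\|\le R$ and $0<r\le1$,*

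$$N\big(W_{\rho,R}(v,r),r^2\big)\le C\,r^{-n}\sigma_{\rho,R}(\mathbb B(v,2r)).$$

*Proof* Let $\mathcal P$ be the set of points $\zeta=w+\xi/(2\rho)$ with $\|w\|\le R$, $\xi\in\partial_\rho f(w)$ and $\|\xi-v\|\le r$. Then $\mathcal P\subset\mathbb B(0,2R)$. Put $h=r/(8\rho)$. Choose a maximal family $\zeta_1,\dots,\zeta_L\in\mathcal P$ with mutual distances larger than $h$, and let $(w_i,\xi_i)$ be the corresponding pairs.

The balls $\mathbb B(\zeta_i,h/2)$ are disjoint and lie in $\mathbb B(0,3R)$. The map $T_\rho$ sends them into $\mathbb B(v,r+\rho h)\subset\mathbb B(v,2r)$. Therefore

$$L\operatorname{vol}(\mathbb B(0,h/2))\le\sigma_{\rho,R}(\mathbb B(v,2r)).$$

Let $f_v(w)\in W_{\rho,R}(v,r)$, and let $\zeta\in\mathcal P$ be a corresponding point. By maximality, $\|\zeta-\zeta_i\|\le h$ for some $i$. Lemma 2.2 gives $\|w-w_i\|\le2h$. Applying (2.1) to $f_v$ at $w$ and at $w_i$, we get

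$$|f_v(w)-f_v(w_i)|\le2rh+2\rho h^2\le\frac{r^2}2 .$$

So $L$ intervals of length $r^2$ cover $W_{\rho,R}(v,r)$. $\square$

For $0<s<n$, define

$$D_s=\bigcup_{\rho,R\in\mathbb N}\Big\{v:\limsup_{r\downarrow0}r^{-s}\sigma_{\rho,R}(\mathbb B(v,r))=\infty\Big\}.$$

By Lemma 2.3, $\mathcal H^s(D_s)=0$. By Lemma 3.4, if $v\notin D_s$, then for all integers $\rho\ge1$ and $R\ge\max\{1,\|v\|\}$,

$$N\big(W_{\rho,R}(v,2^{-j}),4^{-j}\big)=O(2^{j(n-s)})\qquad(j\to\infty). \tag{3.10}$$

**Theorem 3.3** (Genericity of (E)) *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous. There is a set $Z$ with $\dim Z\le n-1$ such that, for each $v\notin Z$, the function $f_v$ satisfies* (E) *at every point of its domain.*

*Proof* Put $Z=\bigcap_{n-1<s<n}D_s$. Then $\mathcal H^s(Z)=0$ for every $s\in(n-1,n)$, so $\dim Z\le n-1$.

Let $v\notin Z$, and choose $s\in(n-1,n)$ with $v\notin D_s$. It suffices to check Definition 2.3 for integers $\rho$. Given $\bar w$, take $\delta=\eta=1$ and an integer $R\ge\max\{\|\bar w\|+1,\|v\|\}$. Then $V_j\subset W_{\rho,R}(v,2^{-j})$. Since $n-s<1$, (3.10) implies (2.2). $\square$

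**Theorem 3.4** (Convergence without the KŁ property) *Let $F$, $G$, $H$ satisfy Assumption A*(i)–(ii). *There are subsets $Z_0$, $Z$, $Z_{\rm lin}$ and $D_{n-\kappa}$ $(0<\kappa<2)$ of $\mathbb R^n$, depending only on $\Psi$, with the following properties. Let $\{\omega^k\}$ be any sequence generated by Algorithm 3.1 for a tilt $v$, with parameters satisfying Assumption A*(iii)*, such that $\{w^k\}$ is bounded.*

(i) *The set $Z_0$ has $\sigma$-finite $\mathcal H^{n-1}$-measure. If $v\notin Z_0$, then $\omega^k$ converges to a critical point of the augmented Lagrangian of $\Psi_v$.*

(ii) *We have $\dim Z\le n-1$. If $v\notin Z$, then $\omega^k$ converges to such a point and $\sum_k\|\omega^k-\omega^{k-1}\|<\infty$.*

(iii) *We have $\mathcal H^{n-\kappa}(D_{n-\kappa})=0$. If $v\notin D_{n-\kappa}$, then*

$$\#\{k:\operatorname{dist}(0,\partial\Psi_v(w^k))>\varepsilon\}=O(\varepsilon^{-\kappa})\qquad(\varepsilon\downarrow0).$$

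(iv) *The set $Z_{\rm lin}$ is Lebesgue null. If $v\notin Z_{\rm lin}$, then $\omega^k$ converges R-linearly.*

*The constants in* (iii) *and* (iv) *may depend on $v$ and on the sequence.*

*Proof* Use the maps $T_\rho$, the measures $\sigma_{\rho,R}$ and the sets $D_s$, $Z$ associated with $f=\Psi$. Given the sequence, fix an integer $R\ge1$ with $\|v\|\le R$ and $\|w^k\|\le R$ for all $k$.

(i) Let $Z_0$ be the set of all $v$ such that

$$\limsup_{r\downarrow0}r^{1-n}\sigma_{\rho',R'}(\mathbb B(v,r))>0\quad\text{for some }\rho',R'\in\mathbb N .$$

By Lemma 2.3, it has $\sigma$-finite $\mathcal H^{n-1}$-measure.

Suppose that $\{w^k\}$ does not converge, and let $\bar w$ be a cluster point. For some $\delta>0$, we have $\|w^k-\bar w\|>\delta$ infinitely often. We use Ostrowski's classical observation [13]: since $\|\Delta w_k\|\to0$, for each $t\in(0,\delta)$ there is a cluster point $w_t$ with $\|w_t-\bar w\|=t$.

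By Theorem 3.1(ii), $v\in\partial_\rho\Psi(w_t)$. So the points $\zeta_t=w_t+v/(2\rho)$ satisfy $T_\rho(\zeta_t)=v$, and $\|\zeta_t-\zeta_{t'}\|\ge|t-t'|$. For small $r$, let $t$ run through the multiples of $r$ in $(0,\delta)$. We obtain at least $\delta/r-1$ disjoint open balls of radius $r/2$ in $\mathbb B(0,3R)$, all mapped by $T_\rho$ into $\mathbb B(v,\rho r)$. Thus

$$\sigma_{\rho,R}(\mathbb B(v,\rho r))\ge(\delta/r-1)\operatorname{vol}(\mathbb B(0,r/2)),$$

and hence $v\in Z_0$. For $v\notin Z_0$, the sequence $\{w^k\}$ therefore converges, and Theorem 3.1(iii) applies.

(ii) This follows from Theorems 3.2 and 3.3.

(iii) If $k\ge3$ and $2^{-j-1}<d_k\le2^{-j}$, then $\Psi_v(w^k)\in W_{\rho,R}(v,2^{-j})$ by (c). By Lemma 3.3 and (3.10) with $s=n-\kappa$, there are $O(2^{j\kappa})$ such indices. Only finitely many $k$ have $d_k>1$. Summing over all $j$ with $2^{-j}>\varepsilon$ gives $\#\{k:d_k>\varepsilon\}=O(\varepsilon^{-\kappa})$. It remains to note that $\operatorname{dist}(0,\partial\Psi_v(w^k))\le d_k$.

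(iv) Let $Z_{\rm lin}$ be the union of $Z$ and the exceptional sets of Lemma 2.4 for the maps $T_{\rho'}$, $\rho'\in\mathbb N$. Let $v\notin Z_{\rm lin}$. By (ii), $w^k$ converges to some $\bar w$. Then

$$\zeta^k:=w^k+\frac{\xi^k+v}{2\rho}\ \to\ \bar\zeta:=\bar w+\frac v{2\rho},\qquad T_\rho(\zeta^k)-T_\rho(\bar\zeta)=\xi^k .$$

Since $T_\rho(\bar\zeta)=v$, the derivative $DT_\rho(\bar\zeta)$ exists and is invertible. Hence there is $C_1$ such that, for large $k$,

$$\|w^k-\bar w\|\le2\|\zeta^k-\bar\zeta\|\le C_1d_k .$$

We finish with the standard error bound argument [10]. Put $E^*=\Psi_v(\bar w)$. Inequality (2.1) at $w^k$ gives

$$\Psi_v(w^k)-E^*\le d_k\|w^k-\bar w\|+\frac\rho2\|w^k-\bar w\|^2 .$$

By (a) and (b), there is $C_2$ such that, for large $k$,

$$E_k-E^*\le C_2d_k^2\le\frac{C_2}c(E_{k-1}-E_k).$$

So $E_k-E^*$ decays geometrically. The same is true of $d_k^2\le(E_{k-1}-E^*)/c$, and (d) completes the proof. $\square$

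## 4 Examples

In Examples 4.1–4.3 we take $m=q=1$, $F=0$, $A=0$ and $\theta=0$. To obtain any larger $m$ and $q$, add half the squared norm of the extra coordinates to $H$. This multiplies each set of tilts below by $\mathbb R^{n-2}$. All the functions $\Psi_v$ in these examples are coercive, so all sequences are bounded.

We first construct a set $K\subset[0,1]$. Start with $[0,1]$, and at step $i=1,2,\dots$ bisect every remaining closed interval. If $i$ is not a square, keep both halves. If $i=j^2$, keep only the right half, and call the interior of the left half a *gap of order $j$*. Such a gap has length $h_j=2^{-j^2}$. Let $K$ be the set of points that remain at every step.

After step $i$ there are $2^{i-\lfloor\sqrt i\rfloor}$ intervals of length $2^{-i}$. Giving them equal mass and applying the mass distribution principle, we get $\dim K=1$. The gaps are pairwise disjoint and do not meet $K$. For each $t\in K$ and each $j$, there is a gap $(a,a+h_j)$ of order $j$ such that

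$$a+h_j\le t\le a+2h_j. \tag{4.1}$$

On every gap $(a,a+h_j)$, place the bump

$$x\mapsto3h_j^2\sin^2\big(\pi(x-a)/h_j\big).$$

Let $P_0$ be the sum of the bumps of even order, and $P_1$ the sum of those of odd order. The bumps live on disjoint intervals and have second derivatives bounded by $6\pi^2$. Hence $P_0$ and $P_1$ are bounded and have bounded Lipschitz derivatives, which vanish outside the gaps. The slope of a bump at $a+h_j/4$ is $3\pi h_j$.

**Example 4.1** (The KŁ property is not generic)

(a) Let $H=(x^2+y^2)/2$, and let $G$ be the indicator function of the middle-thirds Cantor set $\mathcal C$. Every point of $\mathcal C$ is a limit of left endpoints, and also of right endpoints, of complementary intervals. Thus $\partial G(y)=\mathbb R$ for all $y\in\mathcal C$.

For any $v=(v_1,v_2)$, all points $(v_1,y)$ with $y\in\mathcal C$ are therefore critical for $\Psi_v$. At most two of them are global minimizers. Since $\mathcal C$ has no isolated points, each minimizer is a limit of critical points whose values tend to the minimum from above. So $\Psi_v$ is not a KŁ function for any $v$.

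(b) Let $G=0$ and $H=(x^2+y^2)/2+P_0(x)+P_1(x)$. For $v=(t,v_2)$ with $t\in K$, the unique global minimizer of $\Psi_v$ is $(t,v_2)$. In the gap (4.1), the derivative $\partial_x\Psi_v$ equals $a-t<0$ at $a$. It is at least $(3\pi-2)h_j>0$ at $a+h_j/4$. So critical points with larger values accumulate at the minimizer. The KŁ property fails on the set of tilts $K\times\mathbb R$, which has full dimension.

In both cases, Theorem 3.3 gives (E) outside a set of dimension at most $n-1$. Thus (E) is strictly weaker than the KŁ property, also for functions with Lipschitz gradient.

**Example 4.2** (The dimension $n-1$ is optimal) Let $G$ be the indicator function of $[0,1]$. Let $\chi$ be a smooth compactly supported function with $\chi(y)=y$ on $[0,1]$, and put

$$H(x,y)=\frac{x^2}2+P_0(x)\chi(y)+P_1(x)(1-\chi(y)).$$

Then $\nabla H$ is Lipschitz. Take parameters that satisfy Assumption A and $\tau>\ell_1$. We claim that *for every $v=(t,0)$ with $t\in K$, and every starting point with $x^0<t$, the sequence $\{w^k\}$ does not converge.*

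The $x$-update is $x^{k+1}=\Phi(x^k,y^{k+1})$, where

$$\Phi(x,y)=x-\tau^{-1}(\partial_xH(x,y)-t).$$

The map $\Phi(\cdot,y)$ is strictly increasing and fixes $t$. Hence $x^k<t$ for all $k$.

Suppose that $w^k\to(\bar x,\bar y)$. The limit is critical, so

$$\partial_xH(\bar x,\bar y)=t,\qquad0\in P_0(\bar x)-P_1(\bar x)+\partial G(\bar y).$$

If $\bar x$ lies in a gap of even order, the inclusion forces $\bar y=0$. If it lies in a gap of odd order, the inclusion forces $\bar y=1$. In both cases $\partial_xH(\bar x,\bar y)=\bar x$, and the same equality holds when $\bar x$ lies in no gap. Therefore $\bar x=t$.

Assume that $\bar y\ge1/2$, and choose $k_0$ such that $y^k\in[1/4,1]$ for $k>k_0$. Take an even $j$ with $2h_j<t-x^{k_0}$. Take the gap in (4.1), and put $b=a+h_j/4$. Then $x^{k_0}<b<t$. For $y\in[1/4,1]$,

$$\partial_xH(b,y)-t\ge-2h_j+\frac{3\pi}4h_j>0,$$

so $\Phi(b,y)<b$. By monotonicity, $x^k<b$ for all $k\ge k_0$. This contradicts $x^k\to t$. If $\bar y<1/2$, the same argument applies with an odd $j$ and with $1-y$ in place of $y$.

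Thus bounded nonconvergent sequences occur for all tilts in $K\times\{0\}\times\mathbb R^{n-2}$. This set has dimension $n-1$.

**Example 4.3** (The dimension $n-\kappa$ is optimal for $0<\kappa<1$) Fix $0<s<1-\kappa$. Let $K_s$ be a self-similar Cantor set of dimension $s$, and let $\mathfrak m$ be its natural probability measure. This measure has no atoms, and for some $c_0>0$,

$$\mathfrak m([t-r,t+r])\ge c_0r^s\qquad(t\in K_s,\ 0<r\le1).$$

Let $\psi$ be the inverse of $t\mapsto t+\mathfrak m((-\infty,t])$. It is increasing and $1$-Lipschitz. Take $G=0$, $H(x,y)=\int_0^x\psi+y^2/2$, $\mu>1$ and $\tau\ge2$.

Let $v=(t,v_2)$ with $t\in K_s$. Suppose that

$$\limsup_{r\downarrow0}r^{-s}\mathfrak m([t-r,t])>0. \tag{4.2}$$

If (4.2) fails, then its analogue on the right of $t$ holds, and the argument is symmetric. Start from $x^0<\bar x:=\psi^{-1}(t)$, and put $r_k=t-\psi(x^k)$. Then $x^{k+1}=x^k+r_k/\tau$ and $r_k/2\le r_{k+1}\le r_k$. It follows that $r_k\downarrow0$ and $x^k\uparrow\bar x$.

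For small $r$, let $k$ be the first index with $r_k\le2r$. Then $r_k>r$, and so

$$\mathfrak m([t-r,t])\le\bar x-x^k=\frac1\tau\sum_{i\ge k}r_i\le\sum_{j\ge0}2^{1-j}r\cdot\#\{i:r_i>2^{-j}r\}.$$

We have $r_i\le\|\nabla\Psi_v(w^i)\|$. If the estimate of Theorem 3.4(iii) held, the right side would be $O(r^{1-\kappa})$. This contradicts (4.2), since $s<1-\kappa$.

So for every tilt in $K_s\times\mathbb R^{n-1}$, the estimate fails for some starting point. This set has dimension $n-1+s$, which can be made arbitrarily close to $n-\kappa$.

In the last example, the data of the problem supply the tilt, so no artificial perturbation is needed.

**Example 4.4** (Least squares with an arbitrary regularizer) Consider the test problem of [18], with its $\ell_{1/2}$ penalty replaced by any $G$ that satisfies Assumption A(i):

$$\min_{x,y}\ \frac12\|Ax-b\|^2+G(y)+\frac{c_2}2\|Bx-y\|^2,\qquad c_2>0. \tag{4.3}$$

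Let $A$ be injective and $B$ surjective. Apply Algorithm 3.1 with $F(z)=\frac12\|z-b\|^2$ and $v=0$, under Assumption A. We claim that *for all $b\in\mathbb R^p$ outside a set of dimension at most $p-1$, every sequence has finite length and converges to a critical point.*

Let $\Psi$ be the objective for $b=0$. Up to a constant, the objective in (4.3) is $\Psi_{(A^Tb,0)}$, and it is coercive. Let $Z^*$ be the set of all tilts $v$ for which $\Psi_v$ violates (E) at some point of its domain. By Theorem 3.3, $\dim Z^*\le n-1$.

Put $\mathcal M=A^TA+c_2B^TB$. For every $h\in\mathbb R^m$,

$$\Psi(x+h,y)=\Psi(x,y)+\langle\mathcal Mh,x\rangle-c_2\langle Bh,y\rangle+\text{const}.$$

Condition (E) is unaffected by translations and additive constants. So $Z^*$ is invariant under adding $(\mathcal Mh,-c_2Bh)$. The linear map

$$(b,h)\mapsto(A^Tb+\mathcal Mh,\,-c_2Bh)$$

from $\mathbb R^{p+m}$ to $\mathbb R^n$ is onto. Hence the preimage of $Z^*$ has dimension at most $p+m-1$. By the invariance, this preimage is $Z'\times\mathbb R^m$, where $Z'=\{b:(A^Tb,0)\in Z^*\}$. Therefore $\dim Z'\le p-1$. For $b\notin Z'$, the claim follows from Theorems 3.1(i) and 3.2.

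## 5 Conclusions

Under Assumption A, the KŁ hypothesis in the convergence theorem of Xue and Ma can be replaced by the strictly weaker covering condition (E). This condition holds automatically for all linear perturbations outside a set of Hausdorff dimension at most $n-1$. For these perturbations, every bounded sequence of the algorithm has finite length and converges to a critical point. The dimension $n-1$ cannot be lowered. The bound $n-\kappa$ for the $O(\varepsilon^{-\kappa})$ iteration count is optimal for $0<\kappa<1$; we do not know whether it is optimal for $1\le\kappa<2$.
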